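\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Kuu}{\mathbf{K}_{\mathbf{uu}}}
\newcommand{\Kff}{\mathbf{K}_{\mathbf{ff}}}
\newcommand{\Qff}{\mathbf{Q}_{\mathbf{ff}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}

\begin{document}
\title{Selecting Orthogonal Features:\\ A Sharp Dimension Law for Mat\'ern and Squared Exponential Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Inducing features that are independent under the prior remove the cubic cost of sparse variational inference in Gaussian process models, but they scale poorly with the input dimension $D$. We determine how much can be recovered by selecting features after seeing the data. For every stationary kernel with a spectral density and every orthogonal family, $(e/2)^{D-\mathcal O(D^{1/3})}$ selected features are needed to explain a fixed fraction of the prior variance at a single input drawn from a sufficiently large ball. For isotropic Mat\'ern and squared exponential kernels, the base $e/2$ is sharp. Given $D$ and a tolerance $\delta$, we construct one basis for all such kernels of smoothness at least $\delta$. On every set of $N$ inputs it matches the trace error of the best $M$ data-dependent features, up to a factor $4$ and an additive $12N\delta$. It uses $M(e/2)^{D+o(D)}$ features when $\log(1/\delta)=o(D)$, and $M\,\mathrm{polylog}(1/\delta)$ features when dimension and smoothness are fixed. For a fixed Mat\'ern model on the unit ball, with $N$ between a polynomial in $D$ and $e^{o(D)}$, the worst-case number of selected features needed to bound the expected KL divergence is $(e/2)^{D+o(D)}$, and inputs on a line segment already require this many.
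\end{abstract}

\section{Introduction}
Gaussian process (GP) regression has a closed-form posterior, at a cost that is cubic in the number $N$ of observations. Sparse variational inference \citep{titsias} replaces this posterior by a process determined by $M$ inducing features. With minibatches of size $\tilde N$, one step of inference costs $\mathcal O(\tilde NM^2+M^3)$ \citep{hensman13}, where the cubic term comes from factorizing the prior covariance $\Kuu$ of the features. When the features are placed using the data, the required $M$ is governed by the eigenvalues of the kernel matrix \citep{burt19}. It can therefore be small for data with low-dimensional structure, whatever the ambient dimension $D$.

\citet{vof} removed the cubic term for general stationary kernels by turning orthogonal functions in $L^2(\R^D)$ into \emph{variational orthogonal features} (VOF), for which $\Kuu$ is diagonal. They observed that these features do not exploit low-dimensional structure, and proposed adapting the basis to the data as a way to improve the scaling in $D$. The natural adaptation that keeps $\Kuu$ diagonal is \emph{selection}: fix an infinite orthogonal family and use the members that suit the data. Eigenvalue lower bounds cannot detect the cost of doing this, since the kernel matrix of one observation has rank one. In this work we find that cost. For isotropic Mat\'ern and squared exponential (SE) kernels, at tolerances that are not exponentially small in $D$, replacing one arbitrarily placed inducing point takes $(e/2)^{D+o(D)}$ features from the best orthogonal family. No stationary kernel with a spectral density admits a smaller base.

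In Section~\ref{sec:background}, we review sparse inference and define selection. In Section~\ref{sec:main}, we prove the lower bound and show that on $n$ well-separated inputs it survives $o(nD)$ bits of data-dependent tuning. We then construct a basis that attains it for Mat\'ern and SE kernels. For these kernels in fixed dimension, the same basis is within logarithmic factors of optimal on every dataset. Two examples follow: the threshold for accurate Mat\'ern inference on the unit ball, and the exact exponent for the SE kernel with Gaussian inputs.

\section{Background}\label{sec:background}
We take $D\ge2$, a prior $f\sim\mathcal{GP}(0,k)$ on $\R^D$, and observations $y_n=f(x_n)+\epsilon_n$ with independent $\mathcal N(0,\sigma^2)$ noise. The kernel is stationary with unit variance and has a spectral density:
\[
k(x,x')=\int e^{i\omega\cdot(x-x')}s(\omega)\,d\omega=\int g(y-x)g(y-x')\,dy,\qquad \int s=\int g^2=1 .
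\]
Here $g$ is any real \emph{convolution root} of $k$, for example the normalized inverse Fourier transform of $\sqrt s$. The isotropic Mat\'ern kernel with smoothness $\nu$ and lengthscale $\ell$ has $s(\omega)\propto(1+a_*|\omega|^2)^{-\nu-D/2}$, where $a_*=\ell^2/(2\nu)$. We include the SE kernel as the case $\nu=\infty$.

\paragraph{Sparse Variational Inference}
Given features $\mathbf u$ jointly Gaussian with $f$, the variational process $Q$ combines a Gaussian distribution on $\mathbf u$ with the prior conditional of $f$ given $\mathbf u$. Write $P$ for the exact posterior, $\Kff$ for the kernel matrix and $\Qff=\mathbf K_{\mathbf{fu}}\Kuu^{-1}\mathbf K_{\mathbf{uf}}$. If $\mathbf y$ is drawn from the model, the optimal $Q$ satisfies \citep{burt19}
\begin{equation}\label{eq:kl}
\frac{\tr(\Kff-\Qff)}{2\sigma^2}\le \E_{\mathbf y}\KL(Q\|P)\le\frac{\tr(\Kff-\Qff)}{\sigma^2}.
\end{equation}
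We call $\tr(\Kff-\Qff)$ the \emph{trace error}. Its minimum over all choices of $M$ features is $\sum_{m>M}\lambda_m(\Kff)$, with eigenvalues in decreasing order.

\paragraph{Variational Orthogonal Features}
Let $\cH$ be the real Hilbert space of $\psi\in L^2(\R^D)$ with $\psi(-\omega)=\overline{\psi(\omega)}$, and let $v_x(\omega)=\sqrt{s(\omega)}e^{-i\omega\cdot x}$. We can write $f(x)=W(v_x)$, where $W$ is white noise on $\cH$. An orthonormal family $\{\psi_m\}\subset\cH$ gives the VOF $u_m=W(\psi_m)$, with $\Kuu=\mathbf I$ and $\operatorname{cov}(u_m,f(x))=\langle\psi_m,v_x\rangle$. This is the construction of \citet{vof}, with the defining integrals read in the mean-square sense.

\paragraph{Dictionaries and Selection}
A \emph{dictionary} is any finite or countable family $\{u_m\}$ of independent standard normal variables, jointly Gaussian with $f$. Examples are VOF, eigenfunction features and whitened inducing points. Put
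\[
\phi_m(x)=\operatorname{cov}(u_m,f(x)),\qquad \rho_A(x)=\sum_{m\in A}\phi_m(x)^2,\qquad \rho_M(x)=\sup_{|A|\le M}\rho_A(x).
\]
The features in $A$ explain a fraction $\rho_A(x)\le1$ of the prior variance at $x$, and their trace error is $\sum_n(1-\rho_A(x_n))$. In $\rho_M(x)$, the selection is made knowing $x$.

\section{Selecting Orthogonal Features}\label{sec:main}
Selection works well when a few terms dominate $\sum_m\phi_m(x)^2$, so that $\sum_m|\phi_m(x)|^q$ is not small for $q>2$. An inducing point at $x$ achieves this at one location. The next inequality prevents an orthogonal family from achieving it at most locations. We write $\hat\phi(\xi)=\int\phi(x)e^{-2\pi i\xi\cdot x}dx$.

\begin{lemma}\label{lem:beckner}
Let $0<\theta<1$, $q=2/(1-\theta)$ and $\beta^2=(2/e)^{\theta D}e^{\theta^3D/3}$. If $\hat\phi\in L^1\cap L^2$, then
\[
\|\phi\|_q^q\le\beta^q\,\|\hat\phi\|_1^{q-2}\,\|\phi\|_2^2 .
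\]
\end{lemma}
\begin{proof}
Let $q'=2/(1+\theta)$ be the conjugate exponent. The sharp Hausdorff--Young inequality \citep{beckner} states that $\|\phi\|_q\le(q'^{1/q'}/q^{1/q})^{D/2}\|\hat\phi\|_{q'}$. H\"older's inequality gives $\|\hat\phi\|_{q'}\le\|\hat\phi\|_1^\theta\|\phi\|_2^{1-\theta}$, and $q\theta=q-2$. Finally,
\[
\log\frac{q'^{1/q'}}{q^{1/q}}=-\theta\log\frac e2+\sum_{j\ge1}\frac{\theta^{2j+1}}{2j(2j+1)}\le-\theta\log\frac e2+\frac{\theta^3}3 .\qedhere
\]
\end{proof}

For any kernel, $\hat\phi_m$ is a product of two functions of $L^2$ norm at most one, so $\|\hat\phi_m\|_1\le1$. The lemma can then be summed over the whole dictionary. For $t>0$ define
\[
\varepsilon_t=\exp\left(-\frac{2t^{3/2}}{3\sqrt D}\right).
\]

\begin{theorem}\label{thm:lower}
Let $k$ be a stationary kernel with convolution root $g$, and take any dictionary. Let $1\le M\le(e/2)^De^{-t}$, and let $X$ be uniform on the ball of radius $R$. Then for every $r>0$,
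\[
\big(\E\rho_M(X)\big)^{1/2}\le(1+r/R)^{D/2}\,\varepsilon_t^{1/2}+\Big(\int_{|y|>r}g^2\Big)^{1/2}.
\]
In particular, $\limsup_{R\to\infty}\E\rho_M(X)\le\varepsilon_t$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The bound is small once $t$ is a large multiple of $D^{1/3}$. The dictionary may have been designed for this kernel and this ball; only the location $X$ is unknown to it.

Exact orthogonality is not essential. The proof bounds $\sum_{m\in A}\phi_m^2$ using only $\Kuu\preceq\mathbf I$. If all finite subfamilies satisfy $c^{-1}\mathbf I\preceq\Kuu\preceq\mathbf I$, the explained variance is at most $c$ times this sum. Families with condition number $e^{o(D)}$ therefore also need $(e/2)^{D-o(D)}$ features as $R\to\infty$.

\subsection{Tuning the Dictionary}
One could also fit parameters of the dictionary, such as a bandwidth, a centre or a rotation. We model this by letting the data choose among $J$ dictionaries.

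\begin{theorem}\label{thm:tuning}
Let $k$ be a stationary kernel with a spectral density. Fix $J$ dictionaries, $n\ge1$ and $1\le M\le(e/2)^De^{-t}$. There are inputs $x_1,\dots,x_n$ such that, for every selection $A$ of at most $nM$ features from any one of the dictionaries, at least half of the inputs have
\[
\rho_A(x_i)\le5J^{2/n}\varepsilon_t .
\]
\end{theorem}

This is also proved in Appendix~\ref{app:lower}. On these inputs, $n$ inducing points give exact inference. If $\log J=o(nD)$, a trace error below $n/4$ takes $n(e/2)^{D-o(D)}$ orthogonal features. To lower the base, the dictionary must depend on the data through order $nD$ bits, which is the number of coordinates in the inducing points themselves.

\subsection{A Basis that Attains the Bound}
\begin{theorem}\label{thm:upper}
Let $0<\delta\le1/2$ and $L=\log(D/\delta)$. There is an orthonormal basis of $\cH$, depending only on $D$ and $\delta$, whose VOF have the following property. For every isotropic Mat\'ern kernel with $\nu\in[\delta,\infty]$ and any lengthscale, and every $x\in\R^D$, there is a set $A(x)$ with $\rho_{A(x)}(x)\ge1-\delta$ and
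\[
|A(x)|\le M_0:=\Big(1+\frac1\nu\Big)L^2\Big(\frac e2\Big)^D\Big(1+C\Big(\frac LD\Big)^{2/3}+C\frac LD\Big)^D,
\]
where $C$ is an absolute constant.
\end{theorem}

If $\log(1/\delta)=o(D)$, then $M_0=(e/2)^{D+o(D)}$. If $D$ and $\nu$ are fixed, then $M_0=\mathcal O(\log^{D+2}(1/\delta))$.

\begin{proof}[Sketch of Proof]
We divide frequency space into thin, smoothly overlapping shells. The part of $\sqrt s$ in a shell of radius $R$ has a Fourier transform concentrated in a ball of radius about $D/(2R)$. We sample it on a lattice of density about $V_D(R/2\pi)^D$, where $V_D$ is the volume of the unit ball. A well-chosen lattice allows this with little aliasing. The number of lattice points needed near $x$ is then about
\[
V_D\Big(\frac R{2\pi}\Big)^D\cdot V_D\Big(\frac D{2R}\Big)^D\le\Big(\frac e2\Big)^D .
\]
The resulting family is redundant. We make it orthonormal by changing it on a narrow cone of frequencies, to which every isotropic kernel gives negligible mass. The full proof is in Appendix~\ref{app:upper}.
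\end{proof}

A guarantee at each input gives a guarantee on every dataset.

\begin{theorem}\label{thm:optimal}
Take the basis and any kernel from Theorem~\ref{thm:upper}. For all inputs $x_1,\dots,x_N$ and all $M\ge1$, there is a selection of at most $2MM_0$ features with
\[
\tr(\Kff-\Qff)\le4\sum_{m>M}\lambda_m(\Kff)+12N\delta .
\]
\end{theorem}
\begin{proof}
Let $\Phi_{mn}=\phi_m(x_n)$, so that $\Phi^\top\Phi=\Kff$. Obtain $\tilde\Phi$ by keeping only the rows $A(x_n)$ in column $n$. Then $\|\Phi-\tilde\Phi\|_F\le\sqrt{N\delta}$. With $\Delta^2=\sum_{m>M}\lambda_m(\Kff)$, it follows that $\tilde\Phi$ is within $\Delta+\sqrt{N\delta}$ of a matrix of rank $M$.

For $r\ge M$, every matrix has at most $r$ columns such that projecting onto their span gives squared Frobenius error at most $(r+1)/(r+1-M)$ times that of its best rank-$M$ approximation \citep{guruswami}. Apply this to $\tilde\Phi$ with $r=2M-1$, and let $A$ be the union of the sets $A(x_n)$ over the chosen columns. Their span is supported on $A$. Hence the rows of $\Phi$ outside $A$ have norm at most $\sqrt2(\Delta+\sqrt{N\delta})+\sqrt{N\delta}$. The square of this norm is the trace error, and it is at most $4\Delta^2+12N\delta$.
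\end{proof}

The basis thus inherits whatever eigenvalue decay the data provide. For example, consider inputs in a fixed bounded part of an unknown $d$-dimensional affine subspace, with $\nu<\infty$. Standard interpolation estimates give $\sum_{m>M}\lambda_m(\Kff)=\mathcal O(NM^{-2\nu/d})$ \citep[Chapter 11]{wendland}. For fixed $D$ and hyperparameters, $\mathcal O(N^{d/(2\nu)}\log^{D+2}N)$ selected features then bound the expected KL divergence. The ambient dimension has left the power of $N$. Theorem~\ref{thm:tuning} with $J=1$ shows that the base $e/2$ in Theorem~\ref{thm:optimal} cannot be reduced for any $M$.

\subsection{Examples}
Theorem~\ref{thm:tuning} uses widely separated inputs. The following examples show that exponential growth does not depend on this.

\subsubsection{Mat\'ern Regression on the Unit Ball}
Let $M^*(D,N)$ be the least $M$ for which some dictionary has this property: for any $N$ inputs in the unit ball, a selection of at most $M$ features achieves $\E_{\mathbf y}\KL(Q\|P)\le1$.

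\begin{theorem}\label{thm:matern}
Fix $\nu<\infty$, $\ell$ and $\sigma^2$. There are $c,C>0$, depending only on these, such that for all large $D$ and $D^{3\nu+2}\le N\le e^D$,
\[
-CD^{1/3}\le\log M^*(D,N)-D\log(e/2)\le CD^{1/3}(\log N)^{2/3}.
\]
More precisely, for every dictionary there are $N$ equally spaced inputs on a line segment in the unit ball such that $\KL(Q\|P)\ge cND^{-3\nu-3/2}$ for every $\mathbf y$, every selection of at most $(e/2)^De^{-CD^{1/3}}$ features, and every Gaussian distribution on them.
\end{theorem}

The proof is in Appendix~\ref{app:matern}. When $\log N=o(D)$, the leading term of $\log M^*$ does not depend on $N$, $\nu$, $\ell$ or $\sigma^2$. Since $N$ inducing points are always exact, taking $N$ polynomial in $D$ gives an exponential separation between inducing points and every orthogonal dictionary.

\subsubsection{Hermite Features and Gaussian Inputs}
Take the SE kernel and $X\sim\mathcal N(0,\tau^2\mathbf I)$. The eigenfunction features are then tensor products of the Hermite features of \citet{vof}. Put
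\[
\gamma=\sqrt{1+4\tau^2/\ell^2},\qquad H=\frac{\gamma+1}2\log\frac{\gamma+1}2-\frac{\gamma-1}2\log\frac{\gamma-1}2 .
\]
The one-dimensional eigenvalues form a geometric distribution with ratio $(\gamma-1)/(\gamma+1)$ and entropy $H$. By the law of large numbers, explaining a fixed fraction of the variance without selection takes $e^{DH+o(D)}$ features.

\begin{theorem}\label{thm:hermite}
Fix $\tau,\ell,\epsilon>0$ and let $D\to\infty$. If $M\le e^{D(H-\log\gamma-\epsilon)}$, then $\E\rho_M(X)\to0$ uniformly over dictionaries. If $M\ge e^{D(H-\log\gamma+\epsilon)}$, there are dictionaries made of linear combinations of Hermite features for which $\E\rho_M(X)\to1$.
\end{theorem}

The proof is in Appendix~\ref{app:hermite}. As $\tau/\ell$ grows, $H$ diverges, whereas $H-\log\gamma$ increases from $0$ to $\log(e/2)$. At $\tau=\ell$, selection for a given input lowers the base from about $2.93$ to about $1.31$.

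\subsection{Limitations}
\paragraph{Counts and running times}
Our results count features. The construction uses a lattice found by an averaging argument, and we have not optimized its constants or analyzed the cost of listing $A(x)$. We make no claim about practical running time, or about restricting the variational covariance to be diagonal.

\paragraph{Kernels and accuracy}
Theorems~\ref{thm:lower} and~\ref{thm:tuning} cover all stationary kernels with a spectral density, but we prove sharpness only for Mat\'ern and SE kernels. When $\delta$ is exponentially small in $D$, Theorem~\ref{thm:upper} still holds but its base no longer matches the lower bound.

\section{Related Work}
Features with structured $\Kuu$ were developed by \citet{hensman18}, \citet{vof} and \citet{cunningham}. \citet{tronarp} give explicit orthonormal expansions of common kernels, and \citet{bachmayr} give spatially localized expansions of Mat\'ern fields with independent coefficients in fixed dimension. \citet{vansoom} study data-dependent criteria for selecting basis functions within existing sparse methods. We optimize over the basis as well as the selection, and track the dependence on $D$.

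The lower bounds of \citet{bach} and \citet{burt20} on numbers of features are based on eigenvalues, so they do not separate orthogonal features from inducing points. Lower bounds for best $M$-term approximation in arbitrary orthonormal systems go back to \citet{kashin}. Our constant $e/2$ is the constant in the entropic uncertainty principle \citep{beckner}.

The construction combines band-limited tight frames \citep{daubechies}, Morse wavelet windows \citep{olhede} and Naimark's dilation of a frame to an orthonormal basis. Accepting a little overlap in order to use a denser random lattice comes from coding theory \citep{poltyrev}, and our count of lattice points is related to the smoothing bounds of \citet{debris}. The upper bound in Theorem~\ref{thm:hermite} adapts the measurement compression argument of \citet{winter}. In that language, $H$ is a von Neumann entropy and $\log\gamma$ is the information gained by measuring position; see \citet{holevo} for Gaussian ensembles.

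\section{Conclusions}
For Mat\'ern and SE kernels in fixed dimension, selection lets one orthogonal basis compete with the best data-dependent features up to logarithmic factors. As the dimension grows, the overhead becomes $(e/2)^{D+o(D)}$ at subexponential accuracy, and no orthogonal family has a smaller base. A method that keeps $\Kuu$ diagonal and avoids this overhead on all datasets must build its features from detailed information about the inputs. Finding cheap constructions of that kind, and finding the sharp base at exponentially small tolerances, are natural next questions.

\appendix

\section{Proofs of Theorems 1 and 2}\label{app:lower}
Since $M\ge1$ forces $t<D$, we may take $\theta=\sqrt{t/D}$ in Lemma~\ref{lem:beckner}. Then
\begin{equation}\label{eq:theta}
M^\theta\beta^2\le e^{-\theta t+\theta^3D/3}=\varepsilon_t .
\end{equation}
We also use H\"older's inequality in the form $\sum_{m\in A}a_m^2\le|A|^\theta(\sum_m|a_m|^q)^{1-\theta}$.

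\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $g_x=g(\cdot-x)$. The map $g_x\mapsto f(x)$ extends to an isometry from the closed span of the $g_x$ onto that of the $f(x)$. Let $h_m\in L^2(\R^D)$ correspond to the projection of $u_m$ onto the latter space. Then $\phi_m(x)=\langle h_m,g_x\rangle$ and $\|h_m\|\le1$. Bessel's inequality gives
\begin{equation}\label{eq:bessel}
\sum_m\langle h_m,\chi\rangle^2\le\|\chi\|^2\qquad\text{for all real }\chi\in L^2(\R^D).
\end{equation}
Let $B'$ be the ball of radius $R+r$ and put $\phi_m'(x)=\langle h_m,\mathbf 1_{B'}g_x\rangle$. By \eqref{eq:bessel},
\[
\sum_m\|\phi_m'\|_2^2\le\int\|\mathbf 1_{B'}g_x\|^2dx=\operatorname{vol}(B'),
\]
and
\begin{equation}\label{eq:trunc}
\sum_m(\phi_m(x)-\phi_m'(x))^2\le\int_{|y|>r}g^2\qquad\text{for }|x|\le R .
\end{equation}
The function $\phi_m'$ is the cross-correlation of $\mathbf 1_{B'}h_m$ and $g$. Its Fourier transform is therefore bounded, and has $L^1$ norm at most one by Cauchy--Schwarz. Summing Lemma~\ref{lem:beckner} over $m$ gives
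\begin{equation}\label{eq:qsum}
\E\sum_m|\phi_m'(X)|^q\le\beta^q(1+r/R)^D .
\end{equation}
By the inequalities of H\"older and Jensen,
\[
\E\sup_{|A|\le M}\sum_{m\in A}\phi_m'(X)^2\le M^\theta\beta^2(1+r/R)^D.
\]
The result follows from \eqref{eq:theta}, \eqref{eq:trunc} and the triangle inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tuning}]
Draw $X_1,\dots,X_n$ independently and uniformly from the ball of radius $R$, and let $R\to\infty$ with everything else fixed. For each dictionary put $Z_i=\sum_m|\phi_m(X_i)|^q$. By \eqref{eq:trunc} and \eqref{eq:qsum} with $r=\sqrt R$, we have $\E Z_i\le\beta^q+o(1)$.

Different inputs share almost no features. Indeed,
\[
\E\phi_m(X_1)^2\le\|\E\,g_{X_1}\otimes g_{X_1}\|_{\mathrm{HS}}=(\E k(X_1,X_2)^2)^{1/2}\to0,
\]
since $k$ vanishes at infinity. As $\sum_m\E\phi_m(X_2)^2\le1$, the quantities $O_{ij}=\sum_m\phi_m(X_i)^2\phi_m(X_j)^2$ tend to zero in mean for $i\neq j$.

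Given a selection $A$, assign each of its features to an input at which $|\phi_m|$ is largest. Suppose $X_i$ receives $M_i$ features. Then $\sum_iM_i\le nM$, and
\[
\rho_A(X_i)\le M_i^\theta Z_i^{1-\theta}+\sqrt{nM}\sum_{j\ne i}O_{ij}^{1/2}.
\]
With probability tending to one, the last term is at most $\varepsilon_t$ for all $i$ and all $J$ dictionaries.

Let $n'=\lceil n/2\rceil$. There are at most $2^{n-1}$ index sets $I$ of size $n'$. By independence and Markov's inequality, with probability at least $1/2-o(1)$ we have $\prod_{i\in I}Z_i\le2^nJ\beta^{qn'}$ for all such $I$ and all dictionaries. Fix inputs for which both events hold. For every $A$ and $I$, the arithmetic--geometric mean inequality gives
\[
\min_{i\in I}M_i^\theta Z_i^{1-\theta}\le(2M)^\theta(4J^{2/n})^{1-\theta}\beta^2\le4J^{2/n}\varepsilon_t .
\]
Hence fewer than $n'$ inputs have $\rho_A>5J^{2/n}\varepsilon_t$.
\end{proof}

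\section{Construction of the Basis}\label{app:upper}
In this appendix $c$ and $C$ denote positive absolute constants, and $\Lambda=C_0L$ for a large absolute constant $C_0\ge1$. We write $\check F(y)=\int F(\omega)e^{i\omega\cdot y}d\omega$. For real radial $F$, the \emph{profile}
\[
F^\sharp(u)=(DV_D)^{1/2}e^{Du/2}F(e^ue_1),\qquad u\in\R,
\]
has the same $L^2$ norm as $F$. The operator $\cD=\omega\cdot\nabla+D/2$ satisfies $(\cD F)^\sharp=(F^\sharp)'$ and anticommutes with the Fourier transform. For a Gamma variable $Y$ with shape $\alpha$ and unit scale, we use the Chernoff bounds
\begin{equation}\label{eq:gamma}
\Pr(|\log(Y/\alpha)|\ge u)\le2e^{-\alpha(e^{-u}-1+u)},\qquad\Pr(Y\ge\alpha+\sqrt{2\alpha\Lambda}+\Lambda)\le e^{-\Lambda}.
\end{equation}

\subsection{A Sampling Lattice}
Let $B$ be the open unit ball. For a lattice $\Xi$ with covolume $|\Xi|$, define
\[
\Xi^*=\{z:z\cdot\xi\in2\pi\mathbb Z\text{ for all }\xi\in\Xi\},\qquad
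\mathsf n(\omega)=\#\{\xi\in\Xi:\omega+\xi\in B\}.
\]
The set of frequencies without aliasing, $U=\{\omega\in B:\mathsf n(\omega)=1\}$, is symmetric. Periodizing $Fe^{i\omega\cdot x}$ and applying Parseval's identity and Cauchy--Schwarz gives
\begin{equation}\label{eq:parseval}
\frac1{|\Xi|}\sum_{z\in\Xi^*}|\check F(x-z)|^2\le\int|F|^2\,\mathsf n\qquad\text{for }F\in L^2(B),\ x\in\R^D,
\end{equation}
with equality when $F$ is supported on $U$.

\begin{lemma}\label{lem:lattice}
There is a lattice with $|\Xi|=V_D\min(2De^\Lambda,2^D)$ such that the following hold for all $x\in\R^D$ and $r\ge D/2$.
\begin{enumerate}
\item[(a)] The mean of $\mathsf n-1$ over each sphere in $B$ centred at the origin is at most $e^{-\Lambda}$.
\item[(b)] At most $CD|\Xi|V_D(r/2\pi)^D$ points of $\Xi^*$ lie within distance $r$ of $x$.
\item[(c)] If $F\in L^2(B)$ is real and radial, $\cD F\in L^2(\R^D)$, and $\tau^2=(2\pi)^{-D}\int_{|y|>r}\check F^2$, then
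\[
\frac1{|\Xi|}\sum_{z\in\Xi^*:\,|x-z|>r}\check F(x-z)^2\le C\big(D\tau^2+\tau\|\cD F\|\big).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) There is a random lattice of any given covolume whose expected number of nonzero points in a Borel set is the volume of that set divided by the covolume \citep{siegel}.

Suppose $|\Xi|=2^DV_D$. The ball $2B$ then contains one nonzero point on average. Such points come in pairs, so some lattice has none, and for it $\mathsf n=1$ on $B$.

Suppose instead that $|\Xi|=2De^\Lambda V_D$. For a unit vector $v$ and any $\varrho<1$, the number $\mathsf n(\varrho v)-1$ is at most the number of nonzero lattice points within distance one of the segment $[0,-v]$. This region has volume $V_D+V_{D-1}\le2DV_D$. Average over $v$, and choose a lattice for which the average is at most its expectation.

(b) Let $F$ be the indicator of the ball of radius $\varrho=D/(2r)\le1$. Then $\check F(y)=(2\pi\varrho/|y|)^{D/2}\mathrm J_{D/2}(\varrho|y|)$. The function $u^{-\alpha}\mathrm J_\alpha(u)$ is positive and decreasing on $[0,\alpha]$, and $\mathrm J_\alpha(\alpha)\ge c\alpha^{-1/3}$ for $\alpha\ge1$ \citep[Sections 8.2 and 15.3]{watson}. Thus $\check F(y)^2\ge cD^{-1}(2\pi\varrho/r)^D$ for $|y|\le r$. By (a), the right side of \eqref{eq:parseval} is at most $2V_D\varrho^D$. Comparing the two gives (b).

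(c) Let $G$ be the profile of $(2\pi)^{-D/2}\check F$, so that $\|G'\|=\|\cD F\|$ and $\int_{\log r}^\infty G^2=\tau^2$. For $i\ge0$ let $I_i=\log r+(i/D,(i+1)/D]$. By (b), at most $CD|\Xi|V_D(r/2\pi)^De^{i+1}$ points $z$ have $\log|x-z|\in I_i$. At each of them,
\[
\check F(x-z)^2\le\frac{(2\pi)^D}{DV_Dr^De^i}\sup_{I_i}G^2 .
\]
Together they contribute at most $C\sup_{I_i}G^2$ to the left side. Now sum the bound $\sup_{I_i}G^2\le D\int_{I_i}G^2+2\int_{I_i}|GG'|$ over $i$.
\end{proof}

\subsection{Spatial Decay of a Frequency Shell}
\begin{lemma}\label{lem:shell}
Let $F(\omega)=|\omega|^\kappa e^{-b|\omega|^2/2}$ and $\alpha=\kappa+D/2$. Let $n$ be an integer with $1\le n\le\kappa/4$, and put $S^2=\max(D^2/4+4n^2,\,22n\alpha)$. If $Y$ has density proportional to $\check F^2$, then
\[
\E|Y|^{4n}\le2\left(\frac{S^2b}{\alpha-2n}\right)^{2n}.
\]
\end{lemma}
\begin{proof}
We have $\E|Y|^{4n}=\|\Delta^nF\|^2/\|F\|^2$. On radial functions, $\Delta=e^{-2u}\partial_u(\partial_u+D-2)$ with $u=\log|\omega|$. By induction,
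\[
(\Delta^nF)^\sharp=\prod_{j=0}^{n-1}\Big((\partial_u+2j+1)^2-(D/2-1)^2\Big)G,\qquad G=e^{-2nu}F^\sharp\propto e^{(\alpha-2n)u-be^{2u}/2}.
\]
At frequency $t$, the symbol of each factor has modulus at most $t^2+S^2$. Also,
\[
\frac{\|G\|^2}{\|F\|^2}=\frac{b^{2n}\,\Gamma(\alpha-2n)}{\Gamma(\alpha)}\le\Big(\frac b{\alpha-2n}\Big)^{2n}.
\]
It remains to show $\E(1+T^2/S^2)^{2n}\le2$, where $T$ has density proportional to $|\int G(u)e^{-itu}du|^2$.

For $|v|\le1$, shifting the contour gives
\[
\E e^{vT}=\frac{\|G(\cdot-iv/2)\|^2}{\|G\|^2}=(\cos v)^{-(\alpha-2n)}\le e^{\alpha v^2}.
\]
For $1\le j\le2n$, take $v^2=j/\alpha$ and use $(vT)^{2j}/(2j)!\le\cosh vT$. This gives $\E T^{2j}\le(2j)!(e\alpha/j)^j\le j!(2e\alpha)^j$. The binomial expansion is therefore bounded by $\sum_{j\ge0}(4en\alpha/S^2)^j\le2$.
\end{proof}

\subsection{Proof of Theorem 3}
\paragraph{Parameters}
Set
\[
\eta=\min\big(1,25(\Lambda/D)^{2/3}\big),\qquad n=\lceil\Lambda/\eta\rceil,\qquad\kappa=\lceil12\Lambda/\eta^2\rceil,
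\]
and define $\alpha$ and $S$ as in Lemma~\ref{lem:shell}. Since $\eta\sqrt{D/\Lambda}\le25$, these choices give
\begin{equation}\label{eq:params}
n/\kappa\le\eta/6,\qquad\kappa\le13(\Lambda+D^2),\qquad\sqrt{D\Lambda}+\Lambda\le3\eta\kappa .
\end{equation}
If $\eta<1$, then $n\le2D\sqrt\eta/125$ and $\kappa\le13D/(125\sqrt\eta)$. It follows that $22n\alpha\le D^2/4$ and $S\le(1+\eta)D/2$. If $\eta=1$, then $D\le125\Lambda$ and $S\le C\Lambda$. In both cases,
\begin{equation}\label{eq:S}
2Se^{5\eta}/D\le1+C(\Lambda/D)^{2/3}+C\Lambda/D,\qquad|\Xi|\le2De^{\eta D}V_D .
\end{equation}

\paragraph{A nearly tight frame}
For $j\in\mathbb Z$, let $b_j=e^{j/\kappa}$ and define $w_j\ge0$ by
\[
w_j(\omega)^2=\frac{(b_j|\omega|^2)^\kappa e^{-b_j|\omega|^2}}{(1+4\pi^{-\kappa})\,\kappa\,\Gamma(\kappa)} .
\]
Apart from the factor $1+4\pi^{-\kappa}$, the sum over $j$ is a Riemann sum with step $1/\kappa$ for the density of $\log Y$, where $Y$ is Gamma with shape $\kappa$. By Poisson summation, its error is at most
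\[
\sum_{l\ne0}\frac{|\Gamma(\kappa+2\pi il\kappa)|}{\Gamma(\kappa)}\le\sum_{l\ne0}(\pi|l|)^{-\kappa}\le4\pi^{-\kappa}.
\]
Here we kept the first $\kappa$ factors in $|\Gamma(\kappa+iy)/\Gamma(\kappa)|^2=\prod_{m\ge0}(1+y^2/(\kappa+m)^2)^{-1}$. The density of $\log Y$ is unimodal with mode $\log\kappa$, and $1/\kappa\le\eta/2$. Comparing tail sums with integrals and applying \eqref{eq:gamma} with $u=\eta/2$, we obtain for $\omega\ne0$
\begin{equation}\label{eq:windows}
1-8\pi^{-\kappa}\le\sum_jw_j(\omega)^2\le1,\qquad\sum_{j:\,|\log(b_j|\omega|^2/\kappa)|>\eta}w_j(\omega)^2\le2e^{-\Lambda}.
\end{equation}

Put $R_j=e^\eta\sqrt{\kappa/b_j}$, $\Xi_j=R_j\Xi$ and $U_j=R_jU$. Lemma~\ref{lem:lattice} and \eqref{eq:parseval} apply to these after rescaling, for radii $r\ge D/(2R_j)$. Let $\chi_j$ equal one for $|\omega|\le e^{-\eta/2}R_j$, vanish for $|\omega|\ge R_j$, and be linear in $\log|\omega|$ in between. Define elements of $\cH$ by
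\[
\zeta_{j,z}(\omega)=|\Xi_j|^{-1/2}\,w_j(\omega)\chi_j(\omega)\mathbf 1_{U_j}(\omega)\,e^{-i\omega\cdot z},\qquad j\in\mathbb Z,\ z\in\Xi_j^*,
\]
and let $\mathcal Vv=(\langle\zeta_{j,z},v\rangle)_{j,z}$. The equality case of \eqref{eq:parseval} gives
\[
\|\mathcal Vv\|^2=\int\Theta|v|^2,\qquad\Theta=\sum_jw_j^2\chi_j^2\mathbf 1_{U_j}\le1.
\]
By \eqref{eq:windows} and Lemma~\ref{lem:lattice}(a), the mean of $1-\Theta$ over any sphere centred at the origin is at most $Ce^{-\Lambda}$.

\paragraph{SE kernels}
Here $\sqrt s=G_a:=(a/\pi)^{D/4}e^{-a|\omega|^2/2}$ with $a=\ell^2/2$. Under $s$, the variable $a|\omega|^2$ is Gamma with shape $D/2\ge1$, so its density is at most one. Let $I(a)$ be the set of $j$ for which some $\omega$ satisfies both
\[
e^{-\Lambda}\le a|\omega|^2\le D/2+\sqrt{D\Lambda}+\Lambda\qquad\text{and}\qquad|\log(b_j|\omega|^2/\kappa)|\le\eta .
\]
Put $F_j=w_jG_a$. By \eqref{eq:gamma} and \eqref{eq:windows},
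\begin{equation}\label{eq:masses}
\sum_j\|F_j\|^2\le1,\qquad\sum_{j\notin I(a)}\|F_j\|^2\le4e^{-\Lambda},\qquad\sum_j\|(1-\chi_j)F_j\|^2\le2e^{-\Lambda}.
\end{equation}

Each $F_j$ is a multiple of the function in Lemma~\ref{lem:shell}, with $b=a+b_j$. For $j\in I(a)$, \eqref{eq:params} gives
\[
\frac{a+b_j}{b_j}\le e^\eta\Big(1+\frac D{2\kappa}+3\eta\Big)\le e^{4\eta}\frac\alpha\kappa,\qquad\alpha-2n\ge e^{-\eta}\alpha .
\]
Thus $b/(\alpha-2n)\le e^{7\eta}/R_j^2$. Set $r_j=Se^{4\eta}/R_j$, which is at least $D/(2R_j)$ and does not depend on $a$. By Lemma~\ref{lem:shell} and Markov's inequality, at most a fraction $2e^{-2n\eta}\le e^{-\Lambda}$ of $\int\check F_j^2$ lies outside radius $r_j$.

Let $\tau_j$ be the quantity in Lemma~\ref{lem:lattice}(c) for $\chi_jF_j$ and radius $r_j$. Then $\tau_j\le e^{-\Lambda/2}\|F_j\|+\|(1-\chi_j)F_j\|$, so $\sum_{j\in I(a)}\tau_j^2\le6e^{-\Lambda}$. Differentiating the profile gives $\|\cD F_j\|^2=\alpha\|F_j\|^2$, and hence $\|\cD(\chi_jF_j)\|\le(\sqrt\alpha+2/\eta)\|F_j\|$.

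The entry $(j,z)$ of $\mathcal Vv_x$ is $|\Xi_j|^{-1/2}(\chi_jF_j\mathbf 1_{U_j})^\vee(x-z)$. Off $U$ we have $\mathsf n\le2(\mathsf n-1)$ within $B$. By \eqref{eq:parseval} and Lemma~\ref{lem:lattice}(a), dropping the factor $\mathbf 1_{U_j}$ therefore changes the entries at scale $j$ by a vector of squared norm at most $2e^{-\Lambda}\|F_j\|^2$. Lemma~\ref{lem:lattice}(c), \eqref{eq:masses} and Cauchy--Schwarz now give
\begin{equation}\label{eq:omitted}
\sum_{(j,z):\ j\notin I(a)\text{ or }|x-z|>r_j}(\mathcal Vv_x)_{j,z}^2\le C(\Lambda+D^2)e^{-\Lambda/2}\le CD^2e^{-\Lambda/4}.
\end{equation}

\paragraph{Mat\'ern kernels}
Let $\nu'=\nu/2+D/4$. Normalizing the identity $(1+a_*|\omega|^2)^{-\nu'}=\Gamma(\nu')^{-1}\int_0^\infty y^{\nu'-1}e^{-y(1+a_*|\omega|^2)}dy$ and using the duplication formula gives
\[
\sqrt s=\mu\,\E\,G_{2a_*Y},\qquad\mu^2=\frac{\Gamma(\nu/2)\,\Gamma(\nu'+1/2)}{\Gamma(\nu/2+1/2)\,\Gamma(\nu')}\le1+\frac D{2\nu}\le\Big(\frac D\delta\Big)^2,
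\]
where $Y$ is Gamma with shape $\nu/2$. The first inequality uses $\Gamma(u+1/2)\le\sqrt u\,\Gamma(u)$ at $u=\nu'$ and at $u=(\nu+1)/2$. By \eqref{eq:gamma}, $2a_*Y$ lies in an interval $[a_0,a_1]$ with $\log(a_1/a_0)=2+4\Lambda/\nu$, except with probability at most $2e^{-\Lambda}$. For the SE kernel, take $a_0=a_1=a$ and $\mu=1$. Define
\[
A(x)=\Big\{(j,z):\ j\in\textstyle\bigcup_{a\in[a_0,a_1]}I(a),\ \ z\in\Xi_j^*,\ \ |x-z|\le r_j\Big\}.
\]
By linearity, \eqref{eq:omitted} and $\|\mathcal V\|\le1$, the part of $\mathcal Vv_x$ outside $A(x)$ has norm at most $CD^2\delta^{-1}e^{-\Lambda/8}$.

\paragraph{Counting}
The set $A(x)$ uses at most $C\kappa\Lambda(1+1/\nu)\le CD^2\Lambda^2(1+1/\nu)$ scales. By Lemma~\ref{lem:lattice}(b), \eqref{eq:S} and $V_D\le(2\pi e/D)^{D/2}$, each scale contributes at most
\[
CD|\Xi|V_D\Big(\frac{Se^{4\eta}}{2\pi}\Big)^D\le CD^2\Big(\frac e2\Big)^D\Big(\frac{2Se^{5\eta}}D\Big)^D
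\]
indices. The remaining factor $CD^4$ is at most $(1+C'D^{-2/3})^D$ for an absolute $C'$. Together with \eqref{eq:S}, this gives $|A(x)|\le M_0$.

\paragraph{An orthonormal basis}
The map $\tilde{\mathcal V}v=(\mathcal Vv,\sqrt{1-\Theta}\,v)$ is an isometry from $\cH$ into $\ell^2\oplus\cH$. Let $E$ be a symmetric cone containing a fraction $e^{-\Lambda}$ of all directions, and let $\cH_E$ consist of the functions in $\cH$ supported on $E$. Both $\cH_E$ and the orthogonal complement of $\tilde{\mathcal V}(\cH_E^\perp)$ are separable and infinite-dimensional. So there is an orthogonal map $\mathcal U$ from $\cH$ onto $\ell^2\oplus\cH$ that agrees with $\tilde{\mathcal V}$ on $\cH_E^\perp$.

Take the standard basis of $\ell^2$ together with any orthonormal basis of $\cH$, and let $\{\psi_m\}$ be their preimages under $\mathcal U$. This is an orthonormal basis depending only on $D$ and $\delta$. For every isotropic kernel,
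\[
\|\mathcal Uv_x-\tilde{\mathcal V}v_x\|\le2\|\mathbf 1_Ev_x\|=2e^{-\Lambda/2},\qquad\|\sqrt{1-\Theta}\,v_x\|\le Ce^{-\Lambda/2}.
\]
The coordinates of $\mathcal Uv_x$ are the $\phi_m(x)$. Therefore $(1-\rho_{A(x)}(x))^{1/2}\le CD^2\delta^{-1}e^{-\Lambda/8}$, with $C$ independent of $C_0$. This is at most $\sqrt\delta$ once $C_0$ is large enough. \qed

\section{Proof of Theorem 5}\label{app:matern}
Constants in this appendix may depend on $\nu$, $\ell$ and $\sigma^2$.

\paragraph{Upper bound}
Apply Theorem~\ref{thm:upper} with $\delta=\min(\sigma^2/N,\nu,1/2)$ and select $\bigcup_nA(x_n)$. The trace error is at most $\sigma^2$, so \eqref{eq:kl} gives $M^*\le NM_0$. Since $L\le C\log N\le CD$, this is the stated bound.

\paragraph{Lower bound}
We apply Theorem~\ref{thm:lower} to a finite difference of $f$. It has a short correlation length, and the data determine it accurately. For $|x|\le1/2$, let $x_n=x+ne_1/(2N)$ for $1\le n\le N$. Fix an integer $p>\nu+1$, and put $m=\lceil ND^{-3/2}\rceil$ and $h=m/(2N)\asymp D^{-3/2}$. For large $D$ we have $(p+1)m\le N$. Define
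\[
F(x)=\frac1m\sum_{l=1}^m\sum_{j=0}^p(-1)^j\binom pjf(x_{l+jm}).
\]
The same formula defines a stationary process on all of $\R^D$, namely $F(x)=W(\mathsf c\,v_x)$ with
\[
\mathsf c(\omega_1)=(1-e^{-ih\omega_1})^p\,\frac1m\sum_{l=1}^me^{-il\omega_1/(2N)} .
\]
We have $|\mathsf c|\le\min(|h\omega_1|,2)^p$ and $|\mathsf c'|\le Ch\min(|h\omega_1|,2)^{p-1}$. Also $|\mathsf c|\ge c$ when $1/2\le|h\omega_1|\le1$.

Let $s_+$ be the probability density proportional to $s/(1+a_*|\omega|^2)$. Direct differentiation gives $|\nabla\sqrt s|^2\le a_*\nu(\nu+D/2)s_+$. The marginals of $s$ and $s_+$ in $\omega_1$ do not depend on $D$. They are proportional to $(1+a_*\omega_1^2)^{-\nu-1/2}$ and $(1+a_*\omega_1^2)^{-\nu-3/2}$ respectively. As $p>\nu+1$,
\[
\operatorname{var}F(x)=\int|\mathsf c|^2s\ge ch^{2\nu},\qquad\int|\nabla(\mathsf c\sqrt s)|^2\le CDh^{2\nu+2}.
\]
By Plancherel's theorem, $F$ scaled to unit variance has a convolution root $g$ with $\int|y|^2g^2\le CDh^2\le C/D^2$. Hence $\int_{|y|>r}g^2\le1/16$ for some $r\le C/D$.

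A dictionary for $f$ is also a dictionary for $F$. Apply Theorem~\ref{thm:lower} with $R=1/2$, so that $(1+r/R)^{D/2}\le C$, and with $t$ a large constant multiple of $D^{1/3}$. We obtain an $x$ at which every selection of at most $(e/2)^De^{-t}$ features explains at most a quarter of the variance of $F(x)$. Since $Q$ retains the prior conditional, $\operatorname{var}_QF(x)\ge ch^{2\nu}$.

Replacing each $f(x_n)$ by $y_n$ in the definition of $F(x)$ gives an estimator with mean squared error $\binom{2p}p\sigma^2/m$. This bounds $\operatorname{var}_PF(x)$, which does not depend on $\mathbf y$. The ratio of the two variances therefore satisfies
\[
\varrho=\frac{\operatorname{var}_QF(x)}{\operatorname{var}_PF(x)}\ge cmh^{2\nu}\ge cND^{-3\nu-3/2}\ge c\sqrt D .
\]
Passing to the marginal law of $F(x)$ gives $\KL(Q\|P)\ge(\varrho-1-\log\varrho)/2$. For large $D$, this is at least $\varrho/4>1$. \qed

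\section{Proof of Theorem 6}\label{app:hermite}
Let $p$ be the density of $X$, and let $T$ be the operator on $L^2(\R^D)$ with kernel $\sqrt{p(x)}\,k(x,x')\sqrt{p(x')}$. It has trace one, and its eigenvalues are products of $D$ geometric probabilities. Fix $0<\epsilon<1$. By the law of large numbers, the eigenvalues outside $[e^{-D(H+\epsilon)},e^{-D(H-\epsilon)}]$ sum to $o(1)$.

Let $g_z$ now denote the square root of the $\mathcal N(z,\tau^2\gamma^{-2}\mathbf I)$ density. A Gaussian integral gives
\begin{equation}\label{eq:T}
T=\E\,g_Z\otimes g_Z,\qquad Z\sim\mathcal N\big(0,\tau^2(1-\gamma^{-2})\mathbf I\big).
\end{equation}
For any dictionary, the functions $G_m=\sqrt p\,\phi_m$ satisfy $\sum_mG_m\otimes G_m\preceq T$, by Bessel's inequality. Moreover, $\E\rho_M(X)=\int\sup_{|A|\le M}\sum_{m\in A}G_m^2$. We prove both claims with $5\epsilon$ in place of $\epsilon$.

\paragraph{Lower bound}
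The density $|\hat g_z|^2$ is that of $\mathcal N(0,(\gamma/4\pi\tau)^2\mathbf I)$ for every $z$. A $\mathcal N(0,v\mathbf I)$ vector lies in the centred ball of volume $(2\pi ev)^{D/2}e^{\epsilon D}$ with probability tending to one. Let $B_1$ and $B_2$ be these balls for $p$ and $|\hat g_z|^2$. Then
\[
\operatorname{vol}(B_1)\operatorname{vol}(B_2)=(e\gamma/2)^De^{2\epsilon D}.
\]
Let $\Pi_1$ project onto the eigenvalues of $T$ that are at most $e^{-D(H-\epsilon)}$, and let $\Pi_2$ project onto frequencies in $B_2$. Put $G_m'=\Pi_2\Pi_1G_m$. Using \eqref{eq:T} for the second trace,
\[
\sum_m\|G_m-G_m'\|^2\le2\tr T(\mathbf I-\Pi_1)+2\tr T(\mathbf I-\Pi_2)\to0 .
\]
Also $\sum_m\|G_m'\|^2\le1$ and $\|\hat G_m'\|_1^2\le\operatorname{vol}(B_2)e^{-D(H-\epsilon)}$. H\"older's inequality and Lemma~\ref{lem:beckner} with $\theta=\sqrt\epsilon$ give
\[
\int_{B_1}\sup_{|A|\le M}\sum_{m\in A}G_m'^2\le\beta^2\Big(M\operatorname{vol}(B_1)\operatorname{vol}(B_2)e^{-D(H-\epsilon)}\Big)^\theta\le\Big(Me^{-D(H-\log\gamma-4\epsilon)}\Big)^\theta .
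\]
This tends to zero when $M\le e^{D(H-\log\gamma-5\epsilon)}$. Since $\rho_M\le1$ and $\Pr(X\notin B_1)\to0$, the claim follows.

\paragraph{Upper bound}
Identify the Hermite features with the normalized eigenfunctions of $T$. Any orthonormal family $\{\psi_i\}\subset L^2(\R^D)$ then defines a dictionary with $G_i=T^{1/2}\psi_i$.

Let $\Pi$ project onto the eigenvalues of $T$ that are at least $e^{-D(H+\epsilon)}$, so that its rank is at most $e^{D(H+\epsilon)}$. Draw $n=\lceil e^{D(H+2\epsilon)}\rceil$ independent copies $Z_i$ of $Z$, and put $\xi_i=n^{-1/2}T^{-1/2}\Pi g_{Z_i}$. Then $\|\xi_i\|^2\le e^{-\epsilon D}$, and $\E\sum_i\xi_i\otimes\xi_i=\Pi$ by \eqref{eq:T}.

The matrix Chernoff inequality \citep{tropp} concerns independent positive semidefinite $d\times d$ matrices of norm at most $b$ whose means sum to the identity. For $0\le v\le1$, their sum has norm above $1+v$ with probability at most $de^{-v^2/(3b)}$. Taking $v=1/D$, the Gram matrix of the vectors $(1+1/D)^{-1/2}\xi_i$ is at most $\mathbf I$ with probability tending to one.

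On this event, choose $\xi_i'$ in the infinite-dimensional kernel of $\Pi$ so that the vectors $\psi_i=(1+1/D)^{-1/2}\xi_i+\xi_i'$ are orthonormal. The Gram matrix of the $\xi_i'$ is at most $\mathbf I$, so $\sum_i\|T^{1/2}\xi_i'\|^2\le\tr T(\mathbf I-\Pi)\to0$. The same trace is the mean of $n^{-1}\sum_i\|(\mathbf I-\Pi)g_{Z_i}\|^2$. Hence
\begin{equation}\label{eq:close}
\sum_i\|G_i-n^{-1/2}g_{Z_i}\|^2\to0\quad\text{in probability.}
\end{equation}

Select $A(x)=\{i:g_{Z_i}(x)^2\ge\gamma^De^{-\epsilon D}p(x)\}$. For every realization of the $Z_i$, Markov's inequality gives $\E|A(X)|\le n\gamma^{-D}e^{\epsilon D}$. So $|A(X)|\le e^{D(H-\log\gamma+5\epsilon)}$ with probability tending to one.

Finally, let $X'$ have density $g_Z^2$ given $Z$. Then $\log(g_Z(X')^2/p(X'))$ is a sum of $D$ independent, identically distributed terms with mean $\log\gamma$. By the law of large numbers,
\[
\frac1n\int\sum_{i\in A(x)}g_{Z_i}(x)^2\,dx\to1\quad\text{in probability.}
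\]
Together with \eqref{eq:close}, this gives realizations for which $\E\rho_{A(X)}(X)\to1$. As $\rho_{A(X)}\le1$, the inputs with an oversized selection contribute $o(1)$, and so $\E\rho_M(X)\to1$. \qed

\end{document}
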